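\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{fact}{\textbf{Fact}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof of Near-Logarithmic Regret for Opportunistic
Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user who must repeatedly pick $K$ of $N$ channels with
unknown Markovian dynamics faces a restless multi-armed bandit
problem. Dai, Gai and Krishnamachari showed that their continuous
exploration and exploitation (CEE) algorithm, given no information
about the channels, has regret $O(G(n)\ln n)$ uniformly in the time
$n$, where $G$ may diverge as slowly as desired. In this paper, we
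give a short, self-contained proof of this theorem that uses no
concentration inequality. We write down, as a sum of exponentials,
one random time after which all the indices of the algorithm are
accurate, and we check by the ratio test that its mean is finite. The
proof treats every $K$ at once and gives explicit constants. It also
allows any positive exploration parameter, and needs neither
reversibility nor aperiodicity.
\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a player activates $K$ out of $N$
arms in each time slot and has to learn from the rewards which arms
are worth activating. In the restless version, every arm has a state
that keeps changing while the arm is idle. This is the usual model of
opportunistic spectrum access, where the arms are channels and the
states describe the activity of primary users. We measure performance
by the \emph{regret}, the expected loss relative to the stationary
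reward of the $K$ best arms.

The CEE algorithm of Dai, Gai and Krishnamachari~\cite{DGK} plays the
arms in steps of slowly growing length, and applies an upper
confidence index to the step averages. Their main result
\cite[Theorems 1 and 2]{DGK} bounds its regret at time $n$ by
$Z_1G(n)\ln n+Z_2\ln n+Z_3G(n)+Z_4$, where $G(n)$ is the current step
length. The difficulty is that the step averages are dependent and
biased, and the early ones may be badly biased. The original proof
therefore develops a Chernoff-Hoeffding bound for drifting means. It
then finds sample sizes beyond which the early steps are harmless,
proves that every arm reaches these sizes, and sums tail
probabilities over the decision time and two sample counts. The
argument is run once for $K=1$ and again for general $K$.

We replace all of this by one observation. Let $L$ be the exploration
parameter, and let $d\le1$ be the amount by which the error of an
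arm's estimate after $s$ samples exceeds a fixed tolerance. Let
$\tau$ be the sum of $e^{sd/L}$ over all arms and all $s$. At any
time $n\ge\tau$ each term is at most $n$, so a positive $d$ satisfies
\[
d^2\le d\le (L\ln n)/s .
\]
Thus $d$ is at most the exploration bonus of CEE. It remains only to
see that $\E\tau<\infty$, and two moments of a single step average
suffice for that. No tail probability is estimated, and the early
steps need no separate treatment.

Section~\ref{sec:rel} discusses earlier work, and
Section~\ref{sec:form} sets up the model. Section~\ref{sec:an}
recalls the algorithm and contains the whole proof.
Section~\ref{sec:num} compares our constants with those printed
in~\cite{DGK}, which turn out to need a correction.
Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
Lai and Robbins~\cite{LR} identified the logarithmic growth of regret
for i.i.d.\ rewards, and Anantharam \emph{et al.}~\cite{AVW} treated
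rested Markovian arms with multiple plays. The index used by CEE is
that of the UCB1 policy of Auer \emph{et al.}~\cite{ACF}, and our
comparison of two indices in (\ref{eq:compare}) is theirs.

For restless arms with unknown dynamics, Tekin and Liu~\cite{TL}
obtained logarithmic regret by means of regenerative cycles, given
bounds on some system parameters. Liu \emph{et al.}~\cite{LLZ} did so
with separate exploration and exploitation epochs, and obtained
near-logarithmic regret without such bounds. Slowly growing steps and
the Chernoff-Hoeffding variant used in~\cite{DGK} come from Dai
\emph{et al.}~\cite{DGKZ}. Recently, Hira \emph{et al.}~\cite{HBAV}
proved near-logarithmic regret for an optimistic policy that does not
observe the states. Like them, we measure transient effects by the
span of a solution of the Poisson equation, and control their total
by the number of switches. These works analyze policies other than
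CEE. The only proof for CEE that we know of is that of its authors.

Short analyses of index policies usually start from a concentration
inequality. Krishnamurthy~\cite{Kri} isolates this pattern for
i.i.d.\ rewards, and Moulos~\cite{Mou} follows it for rested arms
after proving a Hoeffding inequality for Markov chains. For CEE this
route needs a martingale tail bound, a treatment of the biased early
steps, and a union bound over times and sample sizes. Closest to our
argument is the analysis of KL-UCB by Lattimore and
Szepesv\'ari~\cite[Ch.~10]{LS}, from which we take the idea of a
random time with finite mean after which an index stays optimistic.
There the mean is bounded by integrating a Chernoff bound. Cowan and
Katehakis~\cite{CK} use related random times for almost sure bounds.
What we add is the explicit time (\ref{eq:tau}), whose mean can be
bounded term by term with the usual successive conditioning of
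exponential moments.

\section{Problem Formulation}\label{sec:form}
There are $N$ arms, of which $K$ are played in each slot,
$1\le K<N$. Arm $j$ has a finite state space, a reward function $r_j$
with values in $[0,1]$, and an irreducible active transition matrix
$P_j$ with stationary distribution $\pi_j$. Let $X_j(t)$ be its state
in slot $t$. Let $\F_t$ be the history of all states and all choices
of the player in slots $1,\dots,t$.

If arm $j$ is played in slot $t$, it pays $r_j(X_j(t))$, and given
$\F_t$ its next state has law $P_j(X_j(t),\cdot)$. We assume nothing
about the initial states or the evolution of passive arms. This
includes the model of~\cite{DGK}.

Let $\mu_j=\sum_x\pi_j(x)r_j(x)$, and number the arms so that
$\mu_1\ge\dots\ge\mu_N$. We assume $\Delta=\mu_K-\mu_{K+1}>0$, and we
call the arms $1,\dots,K$ \emph{good} and the others \emph{bad}. The
regret after $n$ slots is
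\begin{equation}\label{eq:regret}
R(n)=\sum_{t=1}^n\E\Big[\sum_{j\le K}\mu_j
-\sum_{j\text{ played at }t}r_j(X_j(t))\Big].
\end{equation}

\section{Analysis for Single and Multi-Arm Selection}\label{sec:an}

\subsection{The CEE Algorithm}
The parameters of CEE are a number $L>0$ and a non-decreasing
sequence of positive integers $B_1,B_2,\dots$. Time is cut into
consecutive \emph{steps} of these lengths, and the same arms are
played throughout a step. The average reward of an arm over a step is
called a \emph{sample}. We use the following notation.
\begin{itemize}
\item $T_i=B_1+\dots+B_i$: the last slot of step $i$.
\item $G(n)$: the length of the step containing slot $n$.
\item $A_{j,s}$: the $s$th sample of arm $j$.
\item $\bar A_{j,s}=(A_{j,1}+\dots+A_{j,s})/s$.
\item $n_i$: the time counter used to choose the arms of step $i$.
\end{itemize}
We allow any counter with $T_{i-1}\le n_i\le T_i$. This covers both
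the elapsed time and the slightly shifted counter in the pseudocode
of~\cite{DGK}.

\begin{algorithm}[ht]
\caption{CEE~\cite{DGK}}
\begin{algorithmic}[1]
\State In the first $i_0=\lceil N/K\rceil$ steps, follow a fixed
schedule that records one sample of every arm.
\For{$i=i_0+1,i_0+2,\dots$}
\State Give each arm $j$, with $s$ samples so far, the index
\[
F_j=\bar A_{j,s}+\sqrt{(L\ln n_i)/s}.
\]
\State Play $K$ arms of largest index for $B_i$ slots.
\State Record one new sample of each of these arms.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
The following theorem covers both Theorem 1 ($K=1$) and Theorem 2
(general $K$) of~\cite{DGK}, where it is also assumed that $L>2$ and
that the chains are aperiodic and reversible.

\begin{theorem}\label{thm}
Let $L>0$ and $B_i\to\infty$. For every $n\ge1$, the regret of CEE
satisfies
\[
R(n)\le Z_1G(n)\ln n+Z_2\ln n+Z_3G(n)+Z_4 .
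\]
The constants are given in (\ref{eq:Z}). Like those of~\cite{DGK},
they depend only on the active matrices $P_j$, the rewards, and the
parameters of the algorithm.
\end{theorem}

We prepare the proof with one standard fact and two lemmas.

\begin{fact}[Poisson equation]\label{fact}
For each arm there is a function $h_j$ with $h_j-P_jh_j=r_j-\mu_j$
and $\min_x h_j(x)=0$.
\end{fact}

\begin{IEEEproof}
By irreducibility the kernel of $I-P_j$ consists of the constants, so
its range has codimension one. The range lies in $\{f:\pi_jf=0\}$ and
hence equals this space, which contains $r_j-\mu_j$. Adding a
constant to a solution makes its minimum zero.
\end{IEEEproof}

Consequently, whenever arm $j$ is played in slot $t$,
\begin{multline}\label{eq:poisson}
r_j(X_j(t))-\mu_j\\
=\E\big[h_j(X_j(t))-h_j(X_j(t+1))\mid\F_t\big].
\end{multline}
Put
\[
H=\max_{j,x}h_j(x),\qquad C=H\big(1+e^{1/L}/L\big).
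\]
The first lemma concerns a single step.

\begin{lemma}\label{lem:step}
Condition on the history at the first slot of step $i$, and let $j$
be an arm played in this step. Its average reward $A$ over the step
satisfies, for either sign,
\[
\E\, e^{\pm(A-\mu_j)/L}\le e^{C/(LB_i)}.
\]
\end{lemma}

\begin{IEEEproof}
Number the slots of the step $1,\dots,b$, where $b=B_i$. Let
$y_t=r_j(X_j(t))-\mu_j\in[-1,1]$ and $U_t=y_t+\dots+y_b$. Summing
(\ref{eq:poisson}) gives $|\E[U_t\mid\F_t]|\le H$. Moreover,
$U_1^2=\sum_t(2y_tU_t-y_t^2)$ and $y_t$ is $\F_t$-measurable, so
$\E U_1^2\le2bH$. Thus $Y=A-\mu_j=U_1/b$ satisfies
\[
|Y|\le1,\qquad|\E Y|\le H/b,\qquad\E Y^2\le2H/b .
\]
Since $e^x\le1+x+\frac12e^{1/L}x^2$ for $|x|\le1/L$, we get
$\E e^{\pm Y/L}\le1+C/(Lb)\le e^{C/(Lb)}$.
\end{IEEEproof}

Fix any $\epsilon\in(0,\Delta/2)$, for instance $\epsilon=\Delta/4$,
and define
\begin{equation}\label{eq:tau}
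\tau=\sum_{j,s}\exp\Big(\frac sL
\big(|\bar A_{j,s}-\mu_j|-\epsilon\big)\Big),
\end{equation}
where the sum is over all pairs $(j,s)$ such that arm $j$ eventually
has an $s$th sample. Define also the constant
\begin{equation}\label{eq:Gamma}
\Gamma=2N\sum_{s\ge1}\ \prod_{k=1}^s e^{(C/B_k-\epsilon)/L}.
\end{equation}
The ratio of consecutive terms tends to $e^{-\epsilon/L}<1$, so
$\Gamma$ is finite. The second lemma says that $\tau$ has finite
mean, and that all estimates are accurate from time $\tau$ on.

\begin{lemma}\label{lem:tau}
We have $\E\tau\le\Gamma$. For every $u\ge\max\{1,\tau\}$ and every
pair $(j,s)$ in (\ref{eq:tau}),
\begin{equation}\label{eq:conf}
|\bar A_{j,s}-\mu_j|\le\epsilon+\sqrt{(L\ln u)/s}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $j$ and a sign. Let $W_s=e^{\pm s(\bar A_{j,s}-\mu_j)/L}$, with
$W_0=1$, and with $W_s=0$ if the $s$th sample is never taken. Let
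$D_i$ be the event that this sample is taken in step $i$, which
requires $i\ge s$. On $D_i$ we have
$W_s=W_{s-1}e^{\pm(A_{j,s}-\mu_j)/L}$, and $W_{s-1}\mathbf 1_{D_i}$
is known at the first slot of step $i$. By Lemma~\ref{lem:step},
\begin{align*}
\E W_s&\le\sum_{i\ge s}e^{C/(LB_i)}\,\E[W_{s-1}\mathbf 1_{D_i}]\\
&\le e^{C/(LB_s)}\,\E W_{s-1}.
\end{align*}
Iterate, multiply by $e^{-s\epsilon/L}$, and sum over $s$, $j$ and
the two signs. As $e^{|x|}\le e^x+e^{-x}$, this gives
$\E\tau\le\Gamma$.

For (\ref{eq:conf}), let $d=|\bar A_{j,s}-\mu_j|-\epsilon\le1$. We
may assume $d>0$. Then $e^{sd/L}\le\tau\le u$ yields
$d^2\le d\le(L\ln u)/s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Call step $i$ \emph{regular} if $i>i_0$ and $T_i\le n$. A regular
step has $B_i\le G(n)$ and $1\le i-1\le n_i\le n$. Let $M_j$ be the
number of regular steps in which arm $j$ is played.

We first bound $M_j$ for a bad arm $j$ on each sample path. At most
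$\tau$ regular steps have $n_i<\tau$. Suppose that $j$, with $s$
samples so far, is chosen in a regular step with $n_i\ge\tau$. Some
good arm $\ell$ is then left out, and (\ref{eq:conf}) with $u=n_i$
gives
\begin{equation}\label{eq:compare}
\mu_K-\epsilon\le F_\ell\le F_j
\le\mu_j+\epsilon+2\sqrt{(L\ln n)/s}.
\end{equation}
Hence $s\le a_j\ln n$, where
\[
a_j=\frac{4L}{(\mu_K-\mu_j-2\epsilon)^2}.
\]
Each value $s\ge1$ occurs in at most one such step. Therefore
$M_j\le a_j\ln n+\tau$, and
\begin{equation}\label{eq:M}
\E M_j\le a_j\ln n+\Gamma .
\end{equation}

We now turn this count into regret. At most $T_{i_0}+G(n)$ of the
first $n$ slots lie outside regular steps, and each contributes at
most $K$ to (\ref{eq:regret}). In the regular steps, write each
reward as $\mu_j+(r_j(X_j(t))-\mu_j)$. The means $\mu_j$ fall short
of the benchmark by at most $G(n)\sum_{j>K}(\mu_1-\mu_j)M_j$ in
total.

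For the remaining terms, call a maximal stretch of consecutive
regular steps in which a given arm is played a \emph{run}. By
(\ref{eq:poisson}), replacing each $r_j(X_j(t))-\mu_j$ by
$h_j(X_j(t))-h_j(X_j(t+1))$ leaves the expected total unchanged. The
new terms telescope to at least $-H$ on each run. There are $K$ runs
that start in the first regular step, if there is one. Any other run
starts with a play of a bad arm, or follows a regular step from which
its good arm was absent. In each step the absent good arms are as
many as the played bad arms. So there are at most
$K+2\sum_{j>K}M_j$ runs, and
\begin{multline*}
R(n)\le K\big(T_{i_0}+G(n)+H\big)\\
+\sum_{j>K}\big((\mu_1-\mu_j)G(n)+2H\big)\E M_j .
\end{multline*}
Inserting (\ref{eq:M}) proves the theorem with
\begin{equation}\label{eq:Z}
\begin{aligned}
Z_1&=\sum_{j>K}(\mu_1-\mu_j)a_j,\\
Z_2&=2H\sum_{j>K}a_j,\\
Z_3&=K+\Gamma\sum_{j>K}(\mu_1-\mu_j),\\
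Z_4&=K(T_{i_0}+H)+2(N-K)H\Gamma .
\end{aligned}
\end{equation}
\end{IEEEproof}

\subsection{Corollary}
The divergence of $B_i$ was used only to make $\Gamma$ finite. A
large enough constant step length does this as well.

\begin{corollary}\label{cor}
If $B_i\equiv B>2C/\Delta$, then for every $n\ge1$
\[
R(n)\le(Z_1B+Z_2)\ln n+Z_3B+Z_4,
\]
where (\ref{eq:Z}) is evaluated at any $\epsilon\in(C/B,\Delta/2)$.
\end{corollary}

\begin{IEEEproof}
The series (\ref{eq:Gamma}) is now geometric, and
$\Gamma=2N/(e^{(\epsilon-C/B)/L}-1)$. The proof of
Theorem~\ref{thm} applies with $G(n)=B$.
\end{IEEEproof}

\textbf{Remark}: For $L\ge2$ we have $C\le2H$, so $B>4H/\Delta$
suffices. The corollaries of~\cite{DGK} state a different threshold,
in terms of stationary quantities only. We do not claim that version;
Section~\ref{sec:disc} shows that its stated bound can fail.

\section{Numerical Examples}\label{sec:num}
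This section is not needed for the proof. It evaluates our constants
and compares them with the original ones.

\subsection{Channel Model and Parameters}
The simulations in~\cite{DGK} use $K=1$, $L=2.1$ and five two-state
channels with rewards $0.1$ and $1$. For such a channel,
Fact~\ref{fact} gives $\max h_j=0.9/(p_{01}+p_{10})$. From
Table~\ref{tab} we read $H=1.5$ and $\Delta=0.27$, so $C<2.66$ and
$2C/\Delta<20$. Corollary~\ref{cor} thus guarantees logarithmic
regret for every $B\ge20$, including the value $B=49$ simulated
in~\cite{DGK}.

\begin{table}[ht]
\centering
\caption{The channels simulated in~\cite{DGK}}\label{tab}
\begin{tabular}{c|c|c}
\hline
$p_{01},p_{10}$ & $\mu_j$ & $\max h_j$\\
\hline
0.5, 0.1 & 0.85 & 1.5\\
0.8, 0.7 & 0.58 & 0.6\\
0.2, 0.4 & 0.4 & 1.5\\
0.3, 0.9 & 0.325 & 0.75\\
0.1, 0.5 & 0.25 & 1.5\\
\hline
\end{tabular}
\end{table}

\subsection{Discussion}\label{sec:disc}
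Where we use $H$, the analysis in~\cite{DGK} bounds the transient
reward by $C_P=\max_j\big(\sum_xr_j(x)/\min_x\pi_j(x)\big)$. As a
result, its printed constants depend on the matrices $P_j$ only
through their stationary distributions. No constants of that kind can
be valid in general.

To see this, take two arms, $K=1$ and $B_i=i$. The arm played in slot
1 always pays $0.3$. The other has two states, with rewards $0.1$ and
$1$. When played, it changes state with probability $p$, so its mean
is $0.55$ for every $p\in(0,1)$. When passive, it moves to the low
state with probability $1-p$ and to the high state otherwise. All
hypotheses of~\cite{DGK} hold, and the printed constants are finite
and independent of $p$. With probability $(1-p)^{n-1}$ the two-state
arm is low in all of the slots $2,\dots,n$. Hence
$\liminf_{p\to0}R(n)\ge n/4$ for each $n$, whereas the printed bound
is $O(\sqrt n\ln n)$ uniformly in $p$. The same example applies to a
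constant step length chosen independently of $p$.

So the constants must reflect how slowly the chains move, as $H$
does. Our theorem shows that, when $B_i\to\infty$, it is enough to
correct the additive one. Indeed, the leading constant printed
in~\cite{DGK} has the form
\[
\sum_{j>K}(\mu_1-\mu_j)
\left\lceil\frac{L(1+\rho_j)^2}{(\mu_K-\mu_j-2\delta)^2}\right\rceil
\]
with $\rho_j>1$ and $0<\delta\le\Delta/2$. For $\epsilon=\delta/2$,
our $Z_1$ is strictly smaller. Since $\ln n$ and $G(n)$ are both
$o(G(n)\ln n)$, the difference absorbs our two middle terms up to a
constant. The bound of~\cite{DGK} therefore holds with its first
three constants exactly as printed, once the fourth is enlarged.

\section{Conclusion}\label{sec:con}
We have proved the near-logarithmic regret bound for CEE, uniformly
over time and for any number of selected arms. The Markov chains
enter only through the Poisson equation, and the estimation errors
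only through one random variable $\tau$, whose mean is finite by the
ratio test. The same argument shows that the conditions $L>2$,
reversibility and aperiodicity can be dropped, and it gives
logarithmic regret for constant steps of length above $2C/\Delta$.

\end{document}
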